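# The Cost of Attaining the Group Privacy Bound for Log-Concave Profiles in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-convolution of privacy profiles bounds group privacy, and scalar log-concave noise attains the bound for groups of every size. We study the cost of attaining it for vector queries. Fix a dimension $d\ge2$ and a random variable $Z$ with a positive, even, log-concave density $e^{-\psi}$. Consider all mechanisms, additive or not, on the Euclidean ball of radius $L$ that obey the privacy profile of $Z$ at every distance and match it exactly at the ends of one diameter. We show that their smallest worst-case mean squared error converges, as $L\to\infty$, to $\operatorname{Var}(Z)+(d-1)/\kappa$, where $\kappa$ is the strong convexity constant of $\psi$. The error therefore stays bounded if and only if the density is strongly log-concave. For fixed $d$, we prove that the error has order $L$ for the Laplace and logistic profiles. For the Subbotin profile with exponent $r$, its order is $L^{2-r}$ if $1<r<2$ and $L^{(r-2)/(2r-1)}$ if $r>2$. We also characterize the Euclidean profiles of additive noise with a positive density for which T-convolution adds sensitivities.

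## 1 Introduction

Differential privacy (DP, Dwork et al. (2006)) limits how well an observer of a randomized mechanism can tell two databases apart. A guarantee for databases that differ in one entry implies a weaker guarantee, called group privacy, for databases that differ in many. In terms of tradeoff functions (Dong et al. (2022)), the group guarantee is obtained by function composition. Glasserman showed that the corresponding operation on privacy profiles (Balle et al. (2020)) is the T-convolution $\bullet$, which Tehranchi (2020) had introduced for option prices. A mechanism with profile $\delta$ has profile at most $\delta^{\bullet m}$ for groups of size $m$.

For scalar queries, this bound loses nothing when the noise is log-concave. If $\delta(\cdot,y)$ is the profile of such noise at sensitivity $y$, then (Glasserman, Proposition 7)

$$\delta(\cdot,y_1)\bullet\delta(\cdot,y_2)=\delta(\cdot,y_1+y_2).\tag{1}$$

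One mechanism, with a fixed error, thus attains the bound for all group sizes.

We ask how far this extends to vector queries. Glasserman suggests an extension to independent coordinates through Theorem 9 of Vinterbo (2022), but that theorem has been withdrawn in the updated arXiv version of Vinterbo's paper. We show that under Euclidean sensitivity there is an obstruction that applies to every mechanism, and we identify the profiles that escape it.

Fix a positive, even, log-concave density and a dimension $d\ge2$. Let $R(L)$ be the smallest worst-case mean squared error of a mechanism on the ball of radius $L$ that obeys the profile of this density at every distance and attains it across one diameter. Privacy alone is possible with error independent of $L$, so any growth in $R(L)$ is the cost of attaining the bound.

Our main result evaluates the limit of $R(L)$, which is finite exactly when the density is strongly log-concave. For these densities, the T-convolution bound cannot be improved even for mechanisms with bounded error. For all the others, a mechanism with bounded error has a profile strictly below the bound at some argument, once the diameter is long enough.

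The closest earlier work is Awan & Dong (2022), who ask when additive vector noise matches a given tradeoff function at a single sensitivity. Their constructions cover all symmetric log-concave profiles under the $\ell_1$ norm, the Laplace profile under the $\ell_\infty$ norm, and the Gaussian profile under any norm. They also rule out pure DP. Dong et al. (2021) and Wei et al. (2026) prove optimality properties of Gaussian noise among additive mechanisms in high dimensions, the former using Fisher information. Our lower bounds concern the cost of equality in a privacy bound. They hold already in two dimensions and do not assume additivity.

We borrow several ideas. The reduction of a privacy bound to a bound on scores is a form of the shift inequalities of Bobkov (1999) and Kulik & Tymoshkevych (2013). We compare scores by an interpolation familiar from Stein's method. Trapping a Lipschitz function between the distances to two remote points is the first step in the splitting theorem of Cheeger & Gromoll (1971).

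In the setting just described, we obtain three results:

- We find the exact limit of $R(L)$ for every density and every $d\ge2$.
- For additive noise with a positive density, we show that the Euclidean profiles satisfying (1) are exactly the profiles of positive, even, strongly log-concave scalar densities.
- For fixed $d$, we find the order of $R(L)$ for the Laplace density and for every density in Glasserman's Table 1.

Section 2 gives definitions and tools. Section 3 establishes the limit and applies it to additive noise. Section 4 determines growth rates, and Section 5 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Preliminaries: Log-Concave Profiles and Vector Queries

### 2.1 Private and Tight Mechanisms

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and

$$f=e^{-\psi}\text{ is a probability density on }\mathbb R,\text{ with }\psi\text{ finite, even, and convex.}\tag{2}$$

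Let $Z$ have density $f$ and cdf $F$. Write $\psi'$ for the right-derivative of $\psi$, and set

$$\kappa=\inf_{a<b}\frac{\psi'(b)-\psi'(a)}{b-a}.$$

The density is *strongly log-concave* if $\kappa>0$. We use the convention $1/0=\infty$.

The privacy profile of a pair of probability measures is $\delta_{P,Q}(K)=\sup_A\{Q(A)-KP(A)\}$, $K\ge0$. Its value at $K=1$ is the total variation distance. The T-convolution is $\delta_1\bullet\delta_2(K)=\inf_{\eta>0}\{\delta_1(\eta)+\eta\delta_2(K/\eta)\}$. Profiles and tradeoff functions determine each other, and $\bullet$ corresponds to composition (Glasserman, Lemma 2 and Theorem 1). For $y\ge0$, the pair $(Z,Z+y)$ has a monotone likelihood ratio, so its tradeoff function and profile are

$$T_y(\alpha)=F(F^{-1}(\alpha)-y),\qquad \delta(K,y)=\sup_x\{F(x+y)-KF(x)\}.\tag{3}$$

We write query values as $\theta=(t,w)\in\mathbb R\times\mathbb R^{d-1}$, and we let $B_L$ be the closed ball of radius $L$ about the origin. A *mechanism* on $\Theta\subseteq\mathbb R^d$ is a family of output distributions $(P_\theta)_{\theta\in\Theta}$, together with an estimate $\hat\theta=(\hat t,\hat w)$ computed from the output. Its *error* is $\sup_\theta\mathbb E_\theta|\hat\theta-\theta|^2$.

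**Definition 1.** *A mechanism is* private *if $\delta_{P_\theta,P_{\theta'}}\le\delta(\cdot,|\theta-\theta'|)$ for all $\theta,\theta'$. A mechanism on $B_L$ is* tight *if $\delta_{P_-,P_+}=\delta(\cdot,2L)$, where $P_\pm=P_{(\pm L,0)}$. We let $R(L)$ be the infimum of the errors of private, tight mechanisms on $B_L$.*

Privacy is required at every distance, as in metric privacy (Chatzikokolakis et al. (2013)) and as holds for the scalar mechanism in (1).

To interpret tightness, let the query be the sum of $m$ vectors of length at most $L/m$. Its range is $B_L$, and a private mechanism has profile at most $\delta(\cdot,2L/m)$ for neighboring databases. By (1), the bound for groups of size $m$ is $\delta(\cdot,2L)$. Tightness says that one pair of databases attains this bound. At a fixed individual sensitivity, $L$ is proportional to the group size.

### 2.2 Events and Scores

For an event $A$, define $\phi_A(\theta)=F^{-1}(P_\theta(A))$.

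**Lemma 1.** *A mechanism is private if and only if every $\phi_A$ is 1-Lipschitz, identically $\infty$, or identically $-\infty$.*

*Proof.* The function $p\mapsto F(F^{-1}(p)+y)=1-T_y(1-p)$ is continuous, concave, and increasing on $[0,1]$. By (3) and conjugacy, it equals $\inf_{K\ge0}\{\delta(K,y)+Kp\}$. Hence $\delta_{P,Q}\le\delta(\cdot,y)$ if and only if $Q(A)\le F(F^{-1}(P(A))+y)$ for all $A$. $\square$

To verify privacy, we will differentiate this condition. Let $I=f\circ F^{-1}$. For a random variable $S$ with mean zero, define

$$\|S\|=\sup_{0<P(A)<1}\frac{\mathbb E[S\mathbf 1_A]}{I(P(A))}.$$

This functional is subadditive and positively homogeneous, and taking complements gives $\|-S\|=\|S\|$. For variables with mean zero, the convex order $S\le_{cx}S'$ means that $\mathbb E(S-c)^+\le\mathbb E(S'-c)^+$ for all $c$. Equivalently, $\mathbb E\varphi(S)\le\mathbb E\varphi(S')$ for all convex $\varphi$ with $\varphi''$ continuous and compactly supported. We call these $\varphi$ *test functions*.

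**Lemma 2.** *(i) $\|S\|\le1$ if and only if $S\le_{cx}\psi'(Z)$. The supremum defining $\|S\|$ can be restricted to the events $\{S>c\}$.*

*(ii) If $|S|\le b_0+b_1|\psi'(Z)|$ with $b_0,b_1\ge0$, then $\|S\|\le b_0/(2f(0))+2b_1$.*

*(iii) Suppose $\Theta$ is convex and the $P_\theta$ have positive densities $p_\theta$ that are piecewise continuously differentiable in $L^1$ along segments. The mechanism is private if and only if the scores $S_v=\partial_v\log p_\theta$ satisfy $\|S_v\|\le|v|$ under $P_\theta$ wherever they are defined.*

For example, additive noise with density proportional to $e^{-2f(0)|x|}$ has scores bounded by $2f(0)|v|$. It is therefore private on all of $\mathbb R^d$, and its error is finite.

**Lemma 3.** *Let $X$ have density $e^{-\psi_0}$ on $\mathbb R$, where $\psi_0(x)-\sigma^2x^2/2$ is finite and convex and $\sigma>0$. Let $s=\psi_0'(X)$, and let $G$ be an independent standard normal variable. Then, for all $a,b\in\mathbb R$,*

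$$\|as+bG\|\le\sqrt{a^2+b^2/\sigma^2}\;\|s\|.$$

## 3 Tightness and Strong Log-Concavity

### 3.1 The Limiting Error

**Theorem 1.** *For every $f$ satisfying (2) and every $d\ge2$,*

$$\lim_{L\to\infty}R(L)=\operatorname{Var}(Z)+\frac{d-1}{\kappa}.$$

*If $\kappa>0$ and $G$ is a standard normal vector in $\mathbb R^{d-1}$ independent of $Z$, then the mechanism $\theta+(Z,G/\sqrt\kappa)$ has this error and is private and tight for every $L$.*

The lower bound starts from the observation that a tight mechanism nearly contains the scalar mechanism $t+Z$. We may append an independent uniform variable to any output, since this changes neither profiles nor error.

**Lemma 4.** *A private, tight mechanism on $B_L$ has a real statistic $Y$ such that*

$$\big|\phi_{\{Y>y\}}(t,w)-(t-y)\big|\le |w|^2/L\qquad\text{for }y\in\mathbb R,\ |t|\le L/2,\ |w|\le L/2.\tag{4}$$

*Proof.* Let $U$ be the randomized probability integral transform of $dP_+/dP_-$ under $P_-$. It is uniform under $P_-$. By the Neyman–Pearson lemma and tightness, $P_+(U\le\alpha)=T_{2L}(\alpha)$. Thus $Y=F^{-1}(U)-L$ satisfies $\phi_{\{Y>y\}}(\pm L,0)=\pm L-y$. Lemma 1 gives

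$$L-y-|(t-L,w)|\le\phi_{\{Y>y\}}(t,w)\le -L-y+|(t+L,w)|.$$

Finally, $|(t\pm L,w)|\le L\pm t+|w|^2/L$ when $|t|\le L/2$. $\square$

As $L$ grows, the approximation becomes exact.

**Lemma 5.** *Take private, tight mechanisms on $B_{L_n}$, with $L_n\to\infty$, whose estimates $\hat\theta_n$ are stochastically bounded at each $\theta$. Along a subsequence, the laws of $(Y_n,\hat\theta_n)$ converge weakly at every $\theta\in\mathbb R^d$. The limits form a private mechanism with output $(Y,\hat\theta)$, and $Y$ has the law of $t+Z$ at every $(t,w)$.*

The limit need not be differentiable in $w$, so we smooth it. For $\epsilon>0$, let

$$P^\epsilon_{(t,w)}=\int P_{(t,w+\epsilon x)}\,k(x)\,dx,$$

where $k$ is the probability density on $\mathbb R^{d-1}$ proportional to $\exp(-\sqrt{1+|x|^2})$.

**Proposition 1.** *For the limit in Lemma 5 and any $\epsilon>0$:*

*(i) $dP^\epsilon_{(t,w)}/dP^\epsilon_{(0,w)}=f(Y-t)/f(Y)$.*

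*(ii) The densities of $P^\epsilon_{(t,w)}$ are continuously differentiable in $w$, with bounded scores. At every $(t,w)$, the Fisher information for each coordinate $w_j$ is at most $\kappa$.*

The reason for (ii) is easiest to see when $\psi$ is smooth. Privacy in directions close to the first axis bounds the conditional information about $w_j$, given $Y=y$, by $\psi''(y-t)$. By (i), that information does not depend on $t$. It is therefore bounded by the infimum of $\psi''$.

*Proof of Theorem 1.* Suppose $\kappa>0$. The stated mechanism is tight, and its score in direction $v=(v_1,v_\perp)$ is $v_1\psi'(Z)+\sqrt\kappa\langle v_\perp,G\rangle$. Lemmas 2 and 3 show that it is private. This proves the upper bound.

Now allow any $\kappa\ge0$, and suppose $\liminf R(L)<R_*<\infty$. Apply Lemma 5 to mechanisms with error at most $R_*$. Second moments are lower semicontinuous under weak convergence, so the limit also has error at most $R_*$. By Minkowski's inequality, $P^\epsilon$ has error at most $(\sqrt{R_*}+C\epsilon)^2$, where $C$ depends only on $d$.

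Give $\theta$ a prior with independent coordinates in $[-N,N]$. Let $t$ be uniform, and let each $w_j$ have density $N^{-1}\cos^2(\pi x/2N)$, whose Fisher information is $\pi^2/N^2$. The van Trees inequality (Gill & Levit (1995)) applies to a regular scalar model and a smooth prior vanishing at its endpoints. It bounds the Bayes squared error below by $1/(i+i_0)$, where $i$ is the average information of the model and $i_0$ is the information of the prior. Conditioning on the other coordinates and using Proposition 1(ii), we get

$$\mathbb E(\hat w_j-w_j)^2\ge\frac1{\kappa+\pi^2/N^2}.$$

By Proposition 1(i), the posterior density of $t$, given $w$ and the output, is proportional to $f(Y-t)\mathbf 1_{|t|\le N}$. Its variance tends to $\operatorname{Var}(Z)$ uniformly on the event $|Y|\le N-\sqrt N$, and the probability of this event tends to one. Summing over coordinates, letting $N\to\infty$, and then letting $\epsilon\downarrow0$ gives $R_*\ge\operatorname{Var}(Z)+(d-1)/\kappa$. If $\kappa=0$, no finite $R_*$ is possible. $\square$

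### 3.2 Additive Noise

For a random vector $X$ in $\mathbb R^d$, define its *Euclidean profile* by

$$\Delta(K,y)=\sup_{|v|\le y}\delta_{X,X+v}(K).$$

The next result identifies the Euclidean profiles that satisfy (1). It does not assume that $X$ is log-concave, has moments, or has a single worst-case direction.

**Theorem 2.** *Let $X$ have an almost everywhere positive density on $\mathbb R^d$, $d\ge2$, and suppose that*

$$\Delta(\cdot,y_1)\bullet\Delta(\cdot,y_2)=\Delta(\cdot,y_1+y_2)\quad\text{for all }y_1,y_2>0.$$

*Then $\Delta$ is the profile (3) of a strongly log-concave $f$ satisfying (2), and $\mathbb E|X|^2\ge\operatorname{Var}(Z)+(d-1)/\kappa$. Conversely, for every such $f$, the noise $X=(Z,G/\sqrt\kappa)$ has $\Delta=\delta$ and attains this bound.*

**Example:** (A non-Gaussian profile). Take $\psi(z)=z^2/2+|z|$, up to a constant, so that $\kappa=1$. Add $Z$ to the first coordinate and standard normal noise to the others. In every dimension, the resulting Euclidean profile equals the scalar profile of $Z$.

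**Example:** (Independent copies). Suppose the coordinates of $X$ are independent copies of $Z$ and that $\Delta=\delta$. Theorem 2 gives $\kappa\operatorname{Var}(Z)\ge1$. But $z\psi'(z)\ge\kappa z^2$ and $\mathbb E[Z\psi'(Z)]=1$, so $\psi'(z)=\kappa z$ almost everywhere. Thus $Z$ must be Gaussian.

## 4 Growth Rates without Strong Log-Concavity

When $\kappa=0$, Theorem 1 shows that $R(L)$ diverges. The rate depends on whether the curvature of $\psi$ vanishes in the tails or at the center. We write $\asymp$ for equality up to positive factors independent of $L$, for all large $L$.

**Theorem 3.** *Fix $d\ge2$.*

*(i) For every $f$ satisfying (2), $R(L)=O(L)$. If $\psi'$ is bounded, then $R(L)\asymp L$.*

*(ii) If $f(z)\propto e^{-|z|^r}$ with $1<r<2$, then $R(L)\asymp L^{2-r}$.*

*(iii) If $f(z)\propto e^{-|z|^r}$ with $r>2$, then $R(L)\asymp L^{(r-2)/(2r-1)}$.*

| Distribution | $\psi(z)$ for $z\ge0$, up to a constant | Order of $R(L)$ |
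|---|---|---|
| Normal | $z^2/2$ | $1$, with limit $d$ |
| Laplace | $z$ | $L$ |
| Logistic | $z+2\log(1+e^{-z})$ | $L$ |
| Symmetrized gamma, $\alpha>0$ | $z-\alpha\log(z+\alpha)$ | $L$ |
| Subbotin, $1<r<2$ | $z^r$ | $L^{2-r}$ |
| Subbotin, $r>2$ | $z^r$ | $L^{(r-2)/(2r-1)}$ |

Table 1: The error needed to attain the group privacy bound, for fixed $d\ge2$.

### 4.1 Lower Bounds

One inequality gives all three lower bounds.

**Proposition 2.** *There are $c,L_0>0$, depending only on $f$, such that for $L\ge L_0$ and $0<\rho\le L$,*

$$R(L)\ge c\,\min\left\{\frac{\rho}{\psi'(\rho)},\ \frac{\min(\rho,1)\sqrt{\rho L}}{1+\psi'(\rho)}\right\}.\tag{5}$$

Taking $\rho=L$ gives $R(L)\ge cL/(1+\psi'(L))$, which proves the lower bounds in parts (i) and (ii) of Theorem 3. For part (iii), take $\rho=L^{-1/(2r-1)}$. Both terms in (5) then have order $L^{(r-2)/(2r-1)}$.

For the Laplace and logistic profiles, a packing argument in the style of Hardt & Talwar (2010) also gives the dependence on $d$. It needs privacy only between neighbors and tightness only at $K=1$.

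**Proposition 3.** *Let $f$ be the Laplace or logistic density in Table 1, and let $L\ge2d$. Suppose a mechanism on $B_L$ satisfies $\delta_{P_\theta,P_{\theta'}}\le\delta(\cdot,1)$ whenever $|\theta-\theta'|\le1$, and $\delta_{P_-,P_+}(1)=\delta(1,2L)$. Then its error is at least $(d-1)L/(16e^4)$.*

### 4.2 Matching Mechanisms

Each of our three mechanisms releases a pair $(Y,V)\in\mathbb R\times\mathbb R^{d-1}$, built from independent noise variables. When $w=0$, we have $Y=t+Z$, and $V$ is independent noise whose law does not depend on $t$. All three are therefore tight.

Two of them reveal slightly less about $t$ away from the axis, which leaves room to reveal something about $w$. For a parameter $0<a\le L$, put

$$u=\frac{\min(|w|,a)}{L},\qquad \mu=t\left(1-\frac{u^2}{8}\right).\tag{6}$$

**Mechanism 1** (any $f$). Take $a=\sqrt{dL}$, let $W$ have density proportional to $e^{-|x|}$, and release

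$$Y=\mu+Z,\qquad V=f(0)\,uw/8+W.$$

**Mechanism 2** (Subbotin, $1<r<2$). Let $W$ have independent standard logistic coordinates. With $\sigma(y)=\epsilon(L+|y|)^{(r-2)/2}$, release

$$Y=t+Z,\qquad V=\sigma(Y)w+W.$$

**Mechanism 3** (Subbotin, $r>2$). Here we deform the noise near zero so that it becomes strongly log-concave off the axis. Set

$$\tau=L^{-1/(2r-1)},\quad a=\tau^{-(r-2)/2},\quad p=2+\frac{2}{r-2},\quad \gamma=\epsilon\min(|w|/a,1)^p.$$

Fix a smooth, odd, increasing function $\beta$ with $\beta'(x)=x^2$ for $|x|\le1$ and $\beta'(x)=0$ for $|x|\ge2$. Let $\Gamma(z)=z-\gamma\tau^{r+1}\beta(z/\tau)$. With $G$ a standard normal vector, release

$$Y=\mu+\Gamma^{-1}(Z),\qquad V=\chi+G,\qquad\text{where }\chi=\frac{\sqrt\gamma\,w}{(4+2p)a}.$$

**Proposition 4.** *For $L\ge d$, Mechanism 1 is private on $B_L$ and has an estimate with error at most $CdL$, where $C$ depends only on $f$. For a sufficiently small $\epsilon=\epsilon(r,d)>0$ and all large $L$, Mechanisms 2 and 3 are private on $B_L$ and have estimates with errors $O(L^{2-r})$ and $O(L^{(r-2)/(2r-1)})$, respectively.*

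This completes the proof of Theorem 3. For the Laplace and logistic profiles, Propositions 3 and 4 also place $R(L)$ between absolute constant multiples of $dL$ whenever $L\ge2d$.

## 5 Concluding Remarks

Log-concavity makes the T-convolution exact for scalar noise. Under Euclidean sensitivity in two or more dimensions, strong log-concavity takes over this role, and the smallest curvature of $\psi$ determines the limiting error in each additional coordinate. Among the densities in Table 1, only the normal allows the group privacy bound to be attained at every radius with bounded error.

Our lower bounds concern exact attainment and do not measure how closely an accurate mechanism can approach the bound. Except in Proposition 3, they also use privacy at every distance. For a general density with $\kappa=0$, we have shown that $R(L)$ diverges and is $O(L)$, but we have not determined its order.

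## A Omitted Proofs from Section 2

*Proof of Lemma 2.* (i) For any event $A$ and any $c$,

$$\mathbb E[S\mathbf 1_A]\le\mathbb E(S-c)^++cP(A),\tag{7}$$

with equality if $\{S>c\}\subseteq A\subseteq\{S\ge c\}$. Since $\mathbb E[\psi'(Z)\mathbf 1_{Z>z}]=f(z)$, this gives

$$I(\alpha)=\inf_c\{\mathbb E(\psi'(Z)-c)^++c\alpha\},\qquad 0\le\alpha\le1,\tag{8}$$

where $I(0)=I(1)=0$. If $S\le_{cx}\psi'(Z)$, then (7) and (8) give $\|S\|\le1$. Conversely, suppose $\mathbb E[S\mathbf 1_A]\le I(P(A))$ for each $A=\{S>c\}$. Equality in (7), together with (8), gives $S\le_{cx}\psi'(Z)$. Scaling proves the second assertion.

(ii) By (8), $I$ is concave, and it is symmetric about $1/2$. On $[0,1/2]$ it is therefore increasing, with $I(\alpha)\ge2f(0)\alpha$. Taking complements, it suffices to bound $\mathbb E[|S|\mathbf 1_A]/I(P(A))$ for $P(A)\le1/2$. Splitting $A$ according to the sign of $Z$ gives $\mathbb E[|\psi'(Z)|\mathbf 1_A]\le2I(P(A))$, and the bound follows.

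(iii) We have $\partial_v\phi_A=\mathbb E_\theta[S_v\mathbf 1_A]/I(P_\theta(A))$. Now apply Lemma 1. $\square$

*Proof of Lemma 3.* Let $S_\alpha=s\cos\alpha+\sigma G\sin\alpha$, $0\le\alpha\le\pi/2$. For a test function $\varphi$,

$$\frac{d}{d\alpha}\mathbb E\varphi(S_\alpha)=-\sin\alpha\,\mathbb E[s\varphi'(S_\alpha)]+\sigma\cos\alpha\,\mathbb E[G\varphi'(S_\alpha)].$$

For bounded increasing $h$, integration by parts gives $\mathbb E[s\,h(X)]=\int e^{-\psi_0}dh\ge\mathbb Eh'(X)$, where $h'$ is the almost everywhere derivative. Hence $\mathbb E[s\varphi'(S_\alpha)]\ge\sigma^2\cos\alpha\,\mathbb E\varphi''(S_\alpha)$. Gaussian integration by parts gives $\mathbb E[G\varphi'(S_\alpha)]=\sigma\sin\alpha\,\mathbb E\varphi''(S_\alpha)$.

The derivative is thus nonpositive, so $S_\alpha\le_{cx}s$. Lemma 2(i) yields $\|S_\alpha\|\le\|s\|$. Scaling and changes of sign complete the proof. $\square$

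## B Omitted Proofs from Section 3

*Proof of Lemma 5.* By (4), $Y_n$ converges in law to $t+Z$ at every $(t,w)$. The joint laws are therefore relatively compact at each $\theta$. By Lemma 1, they are $f(0)$-Lipschitz in $\theta$ in total variation. A diagonal subsequence converges at all rational $\theta$, and hence at all $\theta$.

For continuous $h$ with values in $[0,1]$, the inequality $\mathbb E_{\theta'}h-K\mathbb E_\theta h\le\delta(K,|\theta-\theta'|)$ passes to the limit. Such functions approximate indicators in $L^1(P_\theta+P_{\theta'})$, so the limit is private. $\square$

*Proof of Proposition 1.* (i) By Lemma 1, the $P_\theta$ are mutually absolutely continuous. Work under $P_{(0,w)}$, and set

$$\Lambda=dP_{(t,w)}/dP_{(0,w)},\qquad \Lambda_0=\mathbb E[\Lambda\mid Y]=f(Y-t)/f(Y).$$

Jensen's inequality and privacy give, for every $K\ge0$,

$$\delta(K,|t|)=\mathbb E(\Lambda_0-K)^+\le\mathbb E(\Lambda-K)^+\le\delta(K,|t|).$$

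So $\Lambda$ and $\Lambda_0$ have the same law. In particular $\mathbb E\sqrt\Lambda=\mathbb E\sqrt{\Lambda_0}$, and strict concavity forces $\Lambda=\Lambda_0$. This ratio does not depend on $w$, so smoothing preserves it.

(ii) The smoothed mechanism is private, because $\delta_{P,Q}(K)$ is jointly convex in $(P,Q)$. Choose jointly measurable densities $dP_{(0,w)}/dP_{(0,0)}$, and let $q_w$ be their smoothed versions. Since $|\nabla\log k|\le1$, the function $q_w$ is positive and continuously differentiable in $w$, with $|\nabla_w\log q_w|\le1/\epsilon$. By (i), $P^\epsilon_{(t,w)}$ has density $q_wf(Y-t)/f(Y)$.

Fix $w$ and $j$, and let $U=\partial_{w_j}\log q_w$. The conditional law of the output given $Y$ does not depend on $t$. Neither, therefore, does the bounded function

$$J(y)=\mathbb E[U^2\mid Y=y].$$

Also $\mathbb E[U\mid Y]=0$, because the law of $Y$ does not depend on $w$. We will show that $J\le\kappa$ almost everywhere.

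Fix $t$ and put $s=\psi'(Y-t)$. The score in direction $(1,\lambda e_j)$ is $s+\lambda U$. Lemma 2 gives, for every test function,

$$\mathbb E\varphi(s+\lambda U)\le\mathbb E\varphi\big(\sqrt{1+\lambda^2}\,s\big).$$

The terms of first order in $\lambda$ vanish. Comparing the terms of second order gives

$$\int\varphi''(\psi'(z))J(z+t)f(z)\,dz\le\mathbb E[s\varphi'(s)]=\int\varphi''(c)\,\mathbb E[s\mathbf 1_{s>c}]\,dc.\tag{9}$$

Take $z_1<z_2$. For $\psi'(z_1)<c<\psi'(z_2)$, the set $\{\psi'>c\}$ is a half-line with endpoint in $[z_1,z_2]$, and $\mathbb E[s\mathbf 1_{s>c}]$ is the value of $f$ at that endpoint. Let $\varphi''$ decrease to the indicator of $[\psi'(z_1),\psi'(z_2)]$ in (9). We obtain

$$\int_{z_1}^{z_2}J(z+t)\,dz\le\frac{\max_{[z_1,z_2]}f}{\min_{[z_1,z_2]}f}\,\big(\psi'(z_2)-\psi'(z_1)\big).$$

Summing this inequality over increasingly fine partitions removes the ratio:

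$$\int_{z_1}^{z_2}J(z+t)\,dz\le\psi'(z_2)-\psi'(z_1)\qquad\text{for every }t.\tag{10}$$

Let $\kappa'>\kappa$. The average slope of $\psi'$ is less than $\kappa'$ on some interval and, by repeated bisection, on arbitrarily short intervals. By (10), the average of $J$ on every translate of these intervals is at most $\kappa'$. Lebesgue's differentiation theorem gives $J\le\kappa'$ almost everywhere. Hence $\mathbb EU^2=\mathbb EJ(Y)\le\kappa$. $\square$

*Proof of Theorem 2.* The converse follows from Theorem 1 and (1). We prove the direct statement in three steps.

*Identifying $f$.* We use Theorem 3.3 of Awan & Dong (2022). It states that if symmetric, nontrivial tradeoff functions satisfy $T_{y_1}\circ T_{y_2}=T_{y_1+y_2}$ and tend to the identity as $y\downarrow0$, then $T_y(\alpha)=F(F^{-1}(\alpha)-y)$ for the cdf $F$ of an even log-concave density.

The tradeoff functions associated with $\Delta$ satisfy the composition rule by Glasserman's Theorem 1. They are symmetric because reversing the pair $(X,X+v)$ is equivalent to replacing $v$ by $-v$. They are nontrivial because $X$ and $X+v$ have different laws for $v\ne0$. Their uniform distance from the identity is $\Delta(1,y)$, which tends to zero by continuity of translation in $L^1$. Thus $\Delta=\delta$ for an even log-concave $f$.

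The same continuity shows that the supremum defining $\Delta(1,y)$ is attained. Since $X$ has a positive density, $2F(y/2)-1=\Delta(1,y)<1$ for all $y$. So $f$ satisfies (2), and the mechanism $\theta+X$ is private.

*Finding a tight direction.* For each $n$, choose $|v_n|\le2n$ and a set $A_n$ with

$$P(X+v_n/2\in A_n)-P(X-v_n/2\in A_n)=F(n)-F(-n).$$

The interval from $\phi_{A_n}(-v_n/2)$ to $\phi_{A_n}(v_n/2)$ has length at most $|v_n|\le2n$ and has $f$-mass $F(n)-F(-n)$. Once $f(n)<f(0)$, log-concavity gives $f>f(n)$ on $(-n,n)$ and $f<f(n)$ outside $[-n,n]$. The interval must then be $[-n,n]$.

Hence $u_n=v_n/(2n)$ is a unit vector, and the Lipschitz property forces $\phi_{A_n}(xu_n)=x$ for $|x|\le n$. For fixed $x$ and $y\ge0$ and all large $n$, translation invariance gives

$$\delta_{X,X+yu_n}(K)\ge F(x+y)-KF(x).$$

Pass to a limit point $u_*$ of the $u_n$ and take the supremum over $x$. By (3), $\delta_{X,X+yu_*}=\delta(\cdot,y)$ for every $y$. After a rotation, the mechanism is tight for all $L$, and Theorem 1 gives the bound on $\mathbb E|X|^2$.

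*Excluding $\kappa=0$.* Lemma 5 applies to the estimates $\theta+X$ even if $X$ has no moments. If $\kappa=0$, Proposition 1(ii) shows that $P^\epsilon_{(0,w)}$ does not depend on $w$. But the law of $\hat\theta$ under this measure is the translate by $(0,w)$ of a fixed probability measure. This is a contradiction. $\square$

## C Omitted Proofs from Section 4

*Proof of Proposition 2.* Take a private, tight mechanism and the statistic $Y$ of Lemma 4. We will find a point $(0,w_*)$ that is far from the origin but hard to distinguish from it.

*Parameters.* Choose $y_0\ge1$ with $P(|Z|>y_0-1)\le1/4$, and let $L\ge L_0=4y_0$. Write $M$ for the minimum in (5), $b=\psi'(\rho)$, and $\ell=\rho/4$. Let $0<\epsilon\le1/4$, and choose $h$ so that $2y_0/h$ is an integer and

$$\frac12\,\frac{\epsilon\min(\rho,1)}{1+b}\le h\le\frac{\epsilon\min(\rho,1)}{1+b}.$$

Take $w_*$ with $|w_*|^2=\epsilon^2M$, and set $D=|w_*|^2/L$. Then

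$$h\le\min(\ell,\epsilon),\quad hb\le\epsilon,\quad b|w_*|^2\le\epsilon^2\rho,\quad |w_*|^2\le2\epsilon h\sqrt{\rho L},\quad D\le2\epsilon h\le h.\tag{11}$$

All points used below have $|t|\le L/2$ and $|w|\le|w_*|\le L/2$, so (4) holds at them with right side at most $D$.

*One window.* Fix an event $E$ and a window $(y,y+h]\subseteq(-y_0,y_0]$. Write $H=\{y<Y\le y+h\}$, and define

$$g_-=\phi_{\{Y>y+h\}},\quad g_+=\phi_{\{Y>y\}},\quad g=\phi_{\{Y>y+h\}\cup(E\cap H)},\quad \tilde g=\phi_{\{Y>y+h\}\cup(E^c\cap H)}.$$

These functions are 1-Lipschitz, $g$ and $\tilde g$ lie in $[g_-,g_+]$, and

$$F(g)-F(g_-)=P_\theta(E\cap H)=F(g_+)-F(\tilde g).\tag{12}$$

Let $x\in\{\ell,y_0\}$ and $|t-y|\le x$. By (4), $[g_-,g_+]\subseteq[t-y-2h,\,t-y+h]$. On this interval $\log f$ varies by at most $\omega=3h\psi'(x+2h)$.

By (12), the intervals $[g_-,g]$ and $[\tilde g,g_+]$ have equal $f$-mass. The shorter is therefore at least $e^{-\omega}$ times as long as the longer, so their lengths differ by at most $3h\omega$. Using (4) again,

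$$|g+\tilde g-(2t-2y-h)|\le\eta(x)/2,\qquad\text{where }\eta(x)=18h^2\psi'(x+2h)+4D.$$

Both $g-t$ and $\tilde g-t$ are decreasing in $t$, and their sum varies by at most $\eta(x)$. Hence, for fixed $w$,

$$g(t,w)-t\ \text{ varies by at most }\eta(x)\text{ on }|t-y|\le x.\tag{13}$$

*Moving away from the axis.* The Lipschitz property and (13) give

$$g(y,w')\le g(y-\ell,w)+\sqrt{\ell^2+|w-w'|^2}\le g(y,w)+\eta(\ell)+\frac{|w-w'|^2}{2\ell}.$$

Apply this in both directions along $\lceil|w_*|/\sqrt{2\ell\eta(\ell)}\rceil$ equal steps from $0$ to $w_*$. Then use (13) with $x=y_0$ to move from $t=y$ to $t=0$. The result is

$$|g(0,w_*)-g(0,0)|\le2\eta(y_0)+\eta(\ell)+|w_*|\sqrt{2\eta(\ell)/\ell}.$$

Since $\ell+2h\le\rho$, we have $\eta(\ell)\le18h^2b+4D$. By (11), the first two terms on the right are at most $C\epsilon h$, where $C$ denotes a constant depending only on $f$. The square of the third is at most

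$$\frac{144h^2b|w_*|^2}{\rho}+\frac{32|w_*|^4}{\rho L}\le272\,\epsilon^2h^2.$$

Also $|g_-(0,w_*)-g_-(0,0)|\le D$. As $F$ is Lipschitz, (12) yields

$$|P_{(0,w_*)}(E\cap H)-P_{(0,0)}(E\cap H)|\le C\epsilon h.$$

*Summing the windows.* Partition $(-y_0,y_0]$ into $2y_0/h$ windows. By (4), $Y$ lies outside their union with probability at most $1/4$ under $P_{(0,w_*)}$. For a small enough $\epsilon$, depending only on $f$, we obtain $P_{(0,w_*)}(E)-P_{(0,0)}(E)\le1/2$ for every $E$.

Take $E$ to be the event that $\hat w$ is closer to $w_*$ than to $0$. At one of the two points, the estimate misses by at least $|w_*|/2$ with probability at least $1/4$. The error is therefore at least $\epsilon^2M/16$. $\square$

*Proof of Proposition 3.* Since $|\psi'|\le1$, we have $\delta(e,1)=0$. Chaining along segments gives $P_\theta\le e^{\lceil|\theta-\theta'|\rceil}P_{\theta'}$.

Put $n=d-1$. If $|w|^2\le2nL$, then $(0,w)$ lies in $B_L$ and within distance $L+n$ of both $(\pm L,0)$. Hence $P_{(0,w)}\le\nu$, where $\nu=e^{L+n+1}(P_-\wedge P_+)$. The minimum $P_-\wedge P_+$ has mass $1-\delta(1,2L)=2F(-L)\le2e^{-L}$, so $\nu$ has mass at most $2e^{n+1}$.

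If the error is $R$, Markov's inequality gives $\nu(|\hat w-w|^2\le2R)\ge1/2$. Averaging over $w$ in the ball $|w|^2\le2nL$, we get

$$\frac12\le2e^{n+1}\left(\frac{R}{nL}\right)^{n/2}.$$

Thus $R\ge nL(4e^{n+1})^{-2/n}\ge nL/(16e^4)$. $\square$

*Proof of Proposition 4.* The densities of all three mechanisms are piecewise continuously differentiable in $L^1$ along segments, so Lemma 2(iii) applies. Fix a unit vector $v=(v_1,v_\perp)$, and let a dot denote differentiation in this direction. We always take $\hat t=Y$.

From (6) and $|t|\le L$,

$$|\mu-t|\le a^2/(8L),\qquad |\dot\mu|\le(1-u^2/8)|v_1|+u|v_\perp|/4.$$

Since $u\le1$, we have $(1-u^2/8)^2+9u^2/64\le1$. Two applications of the Cauchy–Schwarz inequality give

$$|\dot\mu|+u|v_\perp|/8\le1,\qquad \dot\mu^2\le v_1^2+|v_\perp|^2/2.\tag{14}$$

*Mechanism 1.* The derivative of $uw$ has length at most $2u|v_\perp|$. The score is therefore $\dot\mu\psi'(Z)$ plus a centered variable bounded by $f(0)u|v_\perp|/4$. By Lemma 2(ii) and (14), its norm is at most one.

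Take $\hat w=8LV/(f(0)a)$. Its mean is $\min(|w|/a,1)w$, which lies within distance $a$ of $w$. Since $\mathbb E|W|^2=d(d-1)$ and $d\le L$, the error is at most

$$\operatorname{Var}(Z)+\frac{d^2}{64}+a^2+\frac{64L^2d^2}{f(0)^2a^2}\le CdL.$$

*Mechanism 2.* Replacing $v$ by $-v$ if necessary, write $v=(\cos\alpha,\,e\sin\alpha)$, where $e$ is a unit vector and $0\le\alpha\le\pi/2$. The score is

$$S_\alpha=\psi'(Z)\cos\alpha+\sigma(t+Z)\,\zeta\sin\alpha,\qquad \zeta=\sum_je_j\tanh(W_j/2).$$

The variables $\tanh(W_j/2)$ are independent and uniform on $[-1,1]$. Such a variable $\xi$ satisfies $\mathbb E[\xi h(\xi)]=\mathbb E[(1-\xi^2)h'(\xi)]/2$. Thus $|\zeta|\le\sqrt d$, and $\mathbb E[\zeta h(\zeta)]\le\mathbb Eh'(\zeta)$ for continuously differentiable increasing $h$. Integrating by parts as in Lemma 3, we get, for every test function,

$$\frac{d}{d\alpha}\mathbb E\varphi(S_\alpha)\le-\sin\alpha\;\mathbb E\Big[\big\{(\psi''(Z)-\sigma^2)\cos\alpha-\sqrt d\,|\sigma'|\big\}\varphi''(S_\alpha)\Big],\tag{15}$$

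with $\sigma$ and $\sigma'$ evaluated at $t+Z$.

Let $L\ge1$ and $Q=(L+|t+Z|)^{r-2}$. Because $|Z|\le L+|t+Z|$ and $1<r<2$,

$$\psi''(Z)\ge r(r-1)Q,\qquad \sigma^2=\epsilon^2Q,\qquad |\sigma'|\le\epsilon Q.$$

For small $\epsilon$, the right side of (15) is nonpositive on $[0,\pi/3]$, so $\|S_\alpha\|\le1$ there. For $\alpha\ge\pi/3$, Lemma 2(ii) gives $\|S_\alpha\|\le1/2+\epsilon\sqrt d/(2f(0))$, which is also at most one for small $\epsilon$.

With $\hat w=V/\sigma(Y)$, the error is at most

$$\operatorname{Var}(Z)+\epsilon^{-2}\,\mathbb E|W|^2\;\mathbb E(2L+|Z|)^{2-r}=O(L^{2-r}).$$

*Mechanism 3.* In this part, $C$ denotes constants depending only on $r$ and $\beta$. The parameters satisfy $a^2/L=\tau^{r+1}$ and $a^{p-2}=1/\tau$. Take $\epsilon$ small enough that $1/2\le\Gamma'\le1$. Then $|z|/2\le|\Gamma(z)|\le|z|$.

The variable $\tilde Z=\Gamma^{-1}(Z)$ has cdf $F(\Gamma(z))$. Its scores with respect to location and $\gamma$ are

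$$s=\psi'(\Gamma)\Gamma'-\frac{\Gamma''}{\Gamma'},\qquad q=\tau^{r+1}\psi'(\Gamma)\beta-\frac{\tau^r\beta'}{\Gamma'},$$

where $\beta$ and its derivatives are evaluated at $z/\tau$. We claim that, for small $\epsilon$ and large $L$,

$$s'\ge\gamma\tau^{r-2}=\gamma/a^2,\qquad \gamma|q'|\le C\tau s',\qquad \|q(\tilde Z)\|\le C\tau^r.\tag{16}$$

For the first inequality, write

$$s'=\psi''(\Gamma)\Gamma'^2+\psi'(\Gamma)\Gamma''+\frac{\gamma\tau^{r-2}\beta'''}{\Gamma'}+\left(\frac{\Gamma''}{\Gamma'}\right)^2.$$

The second term vanishes for $|z|\ge2\tau$ and is bounded in absolute value by $C\gamma\tau^{2r-2}$. For $|z|\le\tau$ we have $\beta'''=2$, so $s'\ge\gamma\tau^{r-2}(2-C\tau^r)$. For $|z|\ge\tau$, the first term is at least $r(r-1)(\tau/2)^{r-2}/4$, and the others sum to at least $-C\gamma\tau^{r-2}$. Since $\gamma\le\epsilon$, the first inequality follows.

For the second, write

$$q'=\tau^{r+1}\psi''(\Gamma)\Gamma'\beta+\tau^r\psi'(\Gamma)\beta'-\frac{\tau^{r-1}\beta''}{\Gamma'}+\frac{\tau^r\beta'\Gamma''}{\Gamma'^2}.$$

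For $|z|\le2\tau$ we have $|q'|\le C\tau^{r-1}$, and we apply the first inequality. For $|z|\ge2\tau$ we have $|q'|=\tau^{r+1}\beta(2)s'$. The third inequality in (16) follows from Lemma 2(ii), since $\Gamma(\tilde Z)=Z$.

From now on, $s$ and $q$ are evaluated at $\tilde Z$. For a half-line $A=\{\tilde Z>z\}$, differentiating the cdf gives

$$\frac{\mathbb E[s\mathbf 1_A]}{I(P(A))}=\Gamma'(z),\qquad \frac{\mathbb E[q\mathbf 1_A]}{I(P(A))}=\tau^{r+1}\beta(z/\tau).\tag{17}$$

By Lemma 2(i), half-lines determine the norm of any monotone function of $\tilde Z$. In particular, $\|s\|\le1$.

The score of the mechanism is the average of

$$S_1=\dot\mu s+2\langle\dot\chi,G\rangle\qquad\text{and}\qquad S_2=\dot\mu s+2\dot\gamma q,$$

so it suffices to show that each has norm at most one. We have $|\dot\chi|\le\sqrt\gamma|v_\perp|/(4a)$. Lemma 3, (16), and (14) give

$$\|S_1\|^2\le\dot\mu^2+|v_\perp|^2/4\le1.$$

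If $\gamma=0$, then $\dot\chi=0$ and this bound is immediate.

For $S_2$, note that $\dot\gamma=0$ when $|w|>a$. When $|w|\le a$,

$$\tau^{r+1}|\dot\gamma|\le\epsilon p\,(|w|/a)^{p-2}\,u|v_\perp|.\tag{18}$$

If $|w|\le1$, then $(|w|/a)^{p-2}\le\tau$. The third inequality in (16) and (18) give $\|S_2\|\le|\dot\mu|+C\epsilon u|v_\perp|$.

If $|w|>1$, then $|\dot\gamma|\le p\gamma$, so (16) gives $|2\dot\gamma q'|\le s'/2$ for large $L$. Hence $bs+2\dot\gamma q$ is monotone in $\tilde Z$ whenever $|b|\ge1/2$. By (17) and (18), its norm is then at most $|b|+C\epsilon u|v_\perp|$. The norm is convex in $b$, so for $|b|<1/2$ it is at most $1/2+C\epsilon u|v_\perp|$.

In both cases, for small $\epsilon$, (14) yields

$$\|S_2\|\le\max(|\dot\mu|,1/2)+u|v_\perp|/8\le1.$$

The mechanism is therefore private.

Finally, $|Y-t-Z|\le C\tau^{r+1}$. The estimate $\hat w=(4+2p)aV/\sqrt\epsilon$ has mean $\min(|w|/a,1)^{p/2}w$, so its bias is at most $a$. Its total variance is $O(a^2)$. The error is thus $O(a^2)=O(L^{(r-2)/(2r-1)})$. $\square$

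## References

J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. *NeurIPS*, 2022. arXiv:2206.04572.

B. Balle, G. Barthe, and M. Gaboardi. Privacy profiles and amplification by subsampling. *Journal of Privacy and Confidentiality*, 10, 2020.

S. G. Bobkov. The size of singular component and shift inequalities. *Annals of Probability*, 27, 1999.

K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

J. Cheeger and D. Gromoll. The splitting theorem for manifolds of nonnegative Ricci curvature. *Journal of Differential Geometry*, 6, 1971.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84, 2022.

J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

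C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

P. Glasserman. Privacy profiles under tradeoff composition. https://openreview.net/forum?id=gRvKjXWacu.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

A. M. Kulik and T. D. Tymoshkevych. Lift zonoid order and functional inequalities. arXiv:1308.2320, 2013.

M. R. Tehranchi. A Black–Scholes inequality: applications and generalisations. *Finance and Stochastics*, 24, 2020.

S. A. Vinterbo. Differential privacy for symmetric log-concave mechanisms. *AISTATS*, 2022. Updated version, arXiv:2202.11393.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.
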